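# Reference Balance Score: The Bayes AUC Exponent from a Reference Feature of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

The reference distance estimator (RDE) ranks examples using only the co-occurrences of single features with a reference feature. Under conditional independence it matches the "semi-perfect" RDE trained on the true labels. We ask whether the same co-occurrences suffice to match the Bayes ranking, although they determine neither the class prior nor the quality of the reference. For multinomial naive Bayes, the answer is yes on the exponential scale. We construct one nonlinear score whose ranking error has the Bayes exponent on every task consistent with the co-occurrences, with a finite-sample bound independent of the vocabulary. Thus every two-component mixture family has a single statistic that orders all pairs of its members at the optimal rate. In contrast, the semi-perfect RDE guarantees exactly half of the exponent for balanced classes, no linear score guarantees any fixed fraction in general, and no score recovers the exponents of the whole ROC curve.

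## 1 Introduction

A reference feature $r$ is an observable event that is correlated with the class $y$. Li [1] gives feature $j$ the weight $P(r|j)-P(r)$, which can be computed without labels. If $r$ is conditionally independent of each feature, the resulting RDE has the same ROC curve as the *semi-perfect* RDE, which uses $y$ in place of $r$. That classifier is the target throughout [1], and its own quality is supported by experiments.

Is semi-perfect the most that these co-occurrences can give? They show that the two class distributions lie on a known line segment, but they do not show where. RDE needs only the direction of the segment. The Bayes weights are log-likelihood ratios, and they change nonlinearly with the unknown positions. One might therefore expect any score computed from the co-occurrences to lose part of the Bayes error exponent.

We show that for AUC nothing need be lost. Consider documents of $N$ independent words, with word distributions $p$ and $q$ in the two classes, and put $K=-2\ln\sum_j\sqrt{p_jq_j}$. The Bayes value of $1-\mathrm{AUC}$ decays with exponent $K$. Theorem 1 gives a score, computed from the segment alone, that satisfies

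$$1-\mathrm{AUC}\le (N+1)^2(1+NK)\,e^{-NK}$$

wherever $p$ and $q$ lie on the segment. Section 3 shows that RDE, all other linear scores, and maximum likelihood estimation fail to have this property.

The ambiguity along the segment is familiar from label noise [2]. AUC is known to be immune to class-conditional noise [3], but exploiting this requires the joint distribution of $r$ and the whole example, and conditional independence between them. We use only pairwise statistics and pairwise conditional independence. For balanced classes, the semi-perfect RDE is the statistic of Suresh [4], who proved its sample complexity optimal up to constants. We find the sharp constant for its AUC exponent. Perry and Benoit [5] order documents by the maximum likelihood estimate of their position on a segment.

One statistic is optimal for all pairs in a family with monotone likelihood ratio [6], but samples from a mixture generally lack that property. Curved exponential families in general have no estimator with optimal large deviations [7]. Liese and Miescke [8] and Feder and Merhav [9] give general criteria for adaptive decision rules to attain optimal exponents. Applied to two documents, such a rule inspects both together, and its comparisons need not be transitive. A score must evaluate each document separately. To our knowledge, no simultaneously optimal score was known for mixture families.

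Our proof borrows three ideas: likelihoods weighted by target exponents [9], the differential equations of assortative matching [10], and comparison of distributions by sign changes [11].

## 2 Reference Balance Score

An example is a sequence $x=(x_1,\dots,x_N)$ of words from a finite vocabulary, independent given the class. Let $p\ne q$ be the distributions, in classes $y$ and $\bar y$, of the word at a uniformly random position. In the *multinomial model*, the words are also identically distributed within each class. Let $\pi=P(y)\in(0,1)$ and $m=\pi p+(1-\pi)q$, and discard words with $m_j=0$.

As in [1], $r$ is independent of each single $x_i$ given the class. We orient it so that $\kappa=P(r|y)-P(r|\bar y)>0$. The *table* is the joint distribution of $r$ and the word at a random position. It is assumed known. A *task* is a joint distribution of class, example and reference satisfying these assumptions. The RDE is

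$$f(x)=\sum_i w_{x_i},\qquad w_j=P(r|j)-P(r)=\kappa\pi(1-\pi)\frac{p_j-q_j}{m_j}. \tag{1}$$

The table therefore determines the line through $p$ and $q$, which passes through $m$ in direction $(m_jw_j)_j$. Write its intersection with the probability simplex as

$$P_t=(1-t)P_0+tP_1,\qquad 0\le t\le1,$$

oriented so that $p=P_a$ and $q=P_b$ for unknown $a>b$.

Conversely, every pair $(P_a,P_b)$ that encloses $P(\cdot|r)$ and $P(\cdot|\bar r)$ comes from a multinomial task with the same table. To see this, write these two distributions as mixtures of $P_a$ and $P_b$, and take the coefficients as $P(y|r)$ and $P(y|\bar r)$.

For independent examples $X$ and $X'$ from classes $y$ and $\bar y$, put

$$\mathrm{Err}(S)=1-\mathrm{AUC}(S)=\Pr(S(X)<S(X'))+\tfrac12\Pr(S(X)=S(X')).$$

Let $\mathrm{Err}^*$ be its minimum over all scores $S$. We write $D$ for Kullback–Leibler divergence, and define

$$K(a,b)=-2\ln\sum_j\sqrt{P_a(j)P_b(j)}.$$

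For parameters in $(0,1)$, let $\mu_{ab}$ be the distribution proportional to $\sqrt{P_aP_b}$, and let $z_t=(P_1-P_0)/P_t$. Every distribution $\mu$ satisfies

$$D(\mu\|P_a)+D(\mu\|P_b)=K(a,b)+2D(\mu\|\mu_{ab}). \tag{2}$$

Each $z_t=z_{1/2}/(1+(t-\frac12)z_{1/2})$ is a strictly increasing function of the nonconstant $z_{1/2}$. Any two of them thus have positive covariance under $\mu_{ab}$. Differentiation gives

$$\partial_1K(a,b)=-E_{\mu_{ab}}z_a,\qquad \partial_2\partial_1K(a,b)=-\tfrac12\mathrm{Cov}_{\mu_{ab}}(z_a,z_b)<0. \tag{3}$$

Since $\partial_1K(a,a)=0$, the sign of $\partial_1K(a,b)$ is that of $a-b$.

**The matching.** Fix $J=[\varepsilon,1-\varepsilon]$ with $0<\varepsilon<1/2$, and let $\bar t$ denote the point of $J$ nearest to $t$. The function

$$A(a,b)=\int_0^1\mathrm{Cov}_{\mu_{ab}}(z_a,z_{b+s(a-b)})\,ds$$

is smooth and positive on $J^2$, and $(a-b)A(a,b)=\mathrm{Cov}_{\mu_{ab}}(z_a,\ln(P_a/P_b))$. For $\tau\in J$, let $\tilde\sigma_\tau:\mathbb R\to\mathbb R$ solve

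$$\tilde\sigma'(t)=G(t,\tilde\sigma(t)),\qquad \tilde\sigma(\tau)=\tau,\qquad G(t,u)=-\frac{A(\bar t,\bar u)}{A(\bar u,\bar t)}. \tag{4}$$

The function $G$ is Lipschitz and lies between two negative constants. The solution is therefore a unique decreasing bijection, jointly continuous in $(\tau,t)$. It increases with $\tau$, because solutions cannot cross. Since $G(t,u)G(u,t)=1$, its inverse also solves (4), so it is an involution. For $t\in J$, let $\sigma_\tau(t)$ be the point of $J$ nearest to $\tilde\sigma_\tau(t)$.

**The score.** Define

$$g_\tau(t)=\int_\tau^t\partial_1K(u,\sigma_\tau(u))\,du,\qquad F_{\tau,t}(x)=e^{Ng_\tau(t)}\prod_iP_t(x_i), \tag{5}$$

$$U_\tau(x)=\max_{t\in J,\ t\ge\tau}F_{\tau,t}(x),\qquad L_\tau(x)=\max_{t\in J,\ t\le\tau}F_{\tau,t}(x). \tag{6}$$

Both maxima are continuous in $\tau$. We have $U_\tau\ge L_\tau$ at the left end of $J$, and $U_\tau\le L_\tau$ at the right end. The *reference balance score* $S_J(x)$ is the largest $\tau\in J$ with $U_\tau(x)=L_\tau(x)$.

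The number $g_\tau(t)$ is the error exponent that threshold $\tau$ is meant to give to a class at position $t$. We will show that these exponents are large enough, and that they can all be achieved together.

### 2.1 Theoretical Analysis

#### 2.1.1 The geometry of the segment

We omit the subscript $\tau$ when it is fixed. Let $I=\{t\in J:\tilde\sigma(t)\in J\}$, an interval containing $\tau$. The continuous map $\sigma$ is an involution on $I$ and is constant on each component of $J\setminus I$. Hence $\sigma(J)=I$. Since $\tilde\sigma$ is a decreasing involution, all $a,b\in J$ satisfy

$$a>\sigma(b)\Rightarrow\sigma(a)\le b,\qquad a<\sigma(b)\Rightarrow\sigma(a)\ge b. \tag{7}$$

**Lemma 1.** *The functions $g_\tau$ have the following properties.*

1) *$g_\tau(t)\ge0$. It is nonincreasing in $\tau$ for $\tau\le t$, and nondecreasing in $\tau$ for $\tau\ge t$.*

2) *$g(t)=D(\mu_{t,\sigma(t)}\|P_t)$ for $t\in I$.*

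3) *$g(a)+g(b)\ge K(a,b)$ for all $a,b\in J$, with equality when $a=\sigma(b)$.*

**Proof:** By (3), the integrand in (5) has the sign of $u-\tau$ and is nonincreasing in $\tau$. This gives Part 1.

Both sides of Part 2 vanish at $t=\tau$. Write $\sigma=\sigma(t)$ and $\mu=\mu_{t,\sigma}$. Up to an additive constant, $\ln(\mu/P_t)=-\frac12\ln(P_t/P_\sigma)$. Therefore

$$\begin{aligned}\frac{d}{dt}D(\mu\|P_t)&=-E_\mu z_t-\tfrac14\mathrm{Cov}_\mu\big(z_t+\sigma'z_\sigma,\ \ln(P_t/P_\sigma)\big)\\&=g'(t)-\frac{t-\sigma}{4}\big[A(t,\sigma)+\sigma'A(\sigma,t)\big].\end{aligned}$$

The bracket vanishes by (4), which proves Part 2.

Part 2 and (2) give $g(b)+g(\sigma(b))=K(b,\sigma(b))$ for $b\in I$. Outside $I$, the map $\sigma$ is locally constant and the two sides have equal derivatives. The identity thus holds on all of $J$. Now fix $b$. The derivative of $g(a)+g(b)-K(a,b)$ with respect to $a$ is

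$$\partial_1K(a,\sigma(a))-\partial_1K(a,b).$$

By (3) and (7), it is nonpositive for $a<\sigma(b)$ and nonnegative for $a>\sigma(b)$. The minimum is therefore zero. ∎

The next lemma is the main place where we use the fact that the family is a straight line.

**Lemma 2.** *Let $P$ be a positive distribution, let $0<h'\le h$, and let $z$ be a function with $1+hz>0$. Let*

$$\mu\propto P(1+hz)^\lambda,\qquad \nu\propto P(1+h'z)^{1/2},\qquad \lambda\ge0.$$

*If $D(\mu\|P)\le D(\nu\|P)$, then $E_\mu z\le E_\nu z$.*

**Proof:** Put $\phi=\ln(1+h'z)$. From

$$0\le D(\mu\|\nu)=D(\mu\|P)-D(\nu\|P)+\tfrac12(E_\nu\phi-E_\mu\phi)$$

we get $E_\nu\phi\ge E_\mu\phi$. With $k=h/h'\ge1$,

$$\ln(\nu/\mu)=\tfrac12\phi-\lambda\ln(ke^\phi-k+1)+\text{constant}.$$

This is a convex function of $\phi$ on $[\min\phi,\max\phi]$. The set where it is nonpositive is an interval $[\phi_1,\phi_2]$, which is nonempty because $\mu$ and $\nu$ have equal mass.

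Let $l$ be the line meeting the exponential function at $\phi_1$ and $\phi_2$, or its tangent if these coincide. Then $(\nu-\mu)(e^\phi-l(\phi))\ge0$ at every word. Since $l$ has positive slope,

$$h'(E_\nu z-E_\mu z)=E_\nu e^\phi-E_\mu e^\phi\ge E_\nu l(\phi)-E_\mu l(\phi)\ge0.\qquad∎$$

**Lemma 3.** *For all $b\le\tau\le a$ in $J$, there is $s\in[0,1]$ such that*

$$\sum_jP_a(j)^{1-s}P_b(j)^s\le e^{-(1-s)g(a)-sg(b)}. \tag{8}$$

**Proof:** By (7), either $a\le\sigma(b)$ or $b\ge\sigma(a)$. Interchanging $P_0$ and $P_1$ exchanges these cases, so assume $a\le c:=\sigma(b)$. Then $[\tau,c]\subseteq I$. If $g(b)=0$, take $s=1$. Otherwise put

$$\psi(t)=\min\{D(\mu\|P_t):D(\mu\|P_b)\le g(b)\}.$$

The minimizer $\mu_t$ is unique by strict convexity. The constraint is strictly feasible, so a Lagrange multiplier gives $\mu_t\propto P_t^{1-\lambda}P_b^\lambda$ for some $\lambda\in[0,1)$. The feasible set is compact and does not depend on $t$, so the envelope theorem gives $\psi'(t)=-E_{\mu_t}z_t$. By (2) and Lemma 1,

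$$\psi(c)\ge K(c,b)-g(b)=g(c). \tag{9}$$

Suppose that $\psi(t)<g(t)$ at some $t\in(\tau,c)$. By (7), $b\le\sigma(t)<t$. Apply Lemma 2 with

$$P=P_t,\quad z=-z_t,\quad h=t-b,\quad h'=t-\sigma(t),\quad \mu=\mu_t,\quad \nu=\mu_{t,\sigma(t)}.$$

Its hypothesis holds because $D(\nu\|P_t)=g(t)$. Its conclusion is $\psi'(t)\le g'(t)$.

Thus $\psi-g$ is nonincreasing wherever it is negative. If it were negative at $a$, it would remain negative up to $c$, contradicting (9). Hence $\psi(a)\ge g(a)$, which implies

$$\min_\mu\max_{0\le s\le1}\Big\{(1-s)[D(\mu\|P_a)-g(a)]+s[D(\mu\|P_b)-g(b)]\Big\}\ge0.$$

The expression is continuous, convex in $\mu$ and affine in $s$, so the minimum and maximum can be exchanged. Finally,

$$\min_\mu\{(1-s)D(\mu\|P_a)+sD(\mu\|P_b)\}=-\ln\sum_jP_a(j)^{1-s}P_b(j)^s,$$

which gives (8). ∎

In geometric terms, place an open divergence ball of radius $g(t)$ around each $P_t$. Lemma 1 says that any two radii add up to at least the Bayes exponent of that pair. Lemma 3 says that no ball on one side of $\tau$ meets a ball on the other side.

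#### 2.1.2 The ranking error

**Theorem 1.** *For every segment $(P_t)$ and every $N$, there is a score $S$ with the following property. Let $0\le b<a\le1$. Let $X$ and $X'$ be independent sequences of $N$ independent words, with average word distributions $P_a$ and $P_b$. Then, with $K=K(a,b)$,*

$$\Pr(S(X)\le S(X'))\le(N+1)^2(1+NK)\,e^{-NK}. \tag{10}$$

*The right side is read as zero if $K=\infty$. For $a,b\in J$, the score $S_J$ satisfies (10).*

**Proof:** First take $a,b\in J$ and $S=S_J$. Fix $\tau\in J$ with $\tau\le a$, and write $F_t=F_{\tau,t}$. By Lemma 1, $U_\tau$ is nonincreasing in $\tau$ and $L_\tau$ is nondecreasing. So $S(x)\le\tau$ implies $F_a(x)\le U_\tau(x)\le L_\tau(x)$.

We bound $L_\tau$ by $N+1$ terms. Expand

$$\prod_iP_t(x_i)=\sum_{k=0}^Nc_k(x)\,t^k(1-t)^{N-k},\qquad c_k(x)\ge0.$$

Let $t_k$ maximize $e^{Ng(t)}t^k(1-t)^{N-k}$ over $[\varepsilon,\tau]$. These points do not depend on $x$, and

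$$L_\tau(x)\le\sum_kc_k(x)\,e^{Ng(t_k)}t_k^k(1-t_k)^{N-k}\le\sum_kF_{t_k}(x).$$

Let $R_k=F_{t_k}/F_a$, and let $s_k$ be given by Lemma 3 for the pair $(a,t_k)$. Then

$$\mathbf 1\{S\le\tau\}\le\sum_k\min(1,R_k)\le\sum_kR_k^{s_k}.$$

By independence, the arithmetic–geometric mean inequality over the $N$ positions, and (8),

$$E\,R_k(X)^{s_k}\le e^{Ns_k(g(t_k)-g(a))}\Big(\sum_jP_a(j)^{1-s_k}P_{t_k}(j)^{s_k}\Big)^N\le e^{-Ng(a)}.$$

Together with the symmetric argument, this gives, for $b\le\tau\le a$,

$$\Pr(S(X)\le\tau)\le(N+1)e^{-Ng_\tau(a)},\qquad \Pr(S(X')\ge\tau)\le(N+1)e^{-Ng_\tau(b)}. \tag{11}$$

Put $T(\tau)=\Pr(S(X')\ge\tau)$ and $\delta=(N+1)^2e^{-NK}$. By Part 3 of Lemma 1,

$$\Pr(S(X)\le\tau)\,T(\tau)\le\delta$$

for $\tau\in[b,a]$. The same holds for $\tau<b$, by (11) at $\tau=b$, because $g_b(b)=0$ implies $g_b(a)\ge K$. The case $\tau>a$ is symmetric.

We may assume $\delta<1$. Since $\Pr(T(S(X'))\le u)\le u$ for all $u\in[0,1]$,

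$$\Pr(S(X)\le S(X'))\le E\min\Big(1,\frac{\delta}{T(S(X'))}\Big)\le\int_0^1\min(1,\delta/u)\,du=\delta\Big(1+\ln\frac1\delta\Big).$$

As $\ln(1/\delta)\le NK$, this proves (10) on $J$.

There are finitely many orderings, with ties, of the examples of length $N$. One of them is induced by $S_J$ along a sequence $\varepsilon\to0$. Any score $S$ with that ordering satisfies (10) for all $0<b<a<1$. For the endpoints, mix the distribution of every word with a fraction $\eta$ of $P_{1/2}$ and let $\eta\to0$. ∎

To compare (10) with the Bayes error, we use a Bhattacharyya bound with explicit constants.

**Lemma 4.** *Let $\mathbb P$ and $\mathbb Q$ be the class distributions of a whole example, and let $B=-2\ln\sum_x\sqrt{\mathbb P(x)\mathbb Q(x)}<\infty$. Then*

$$\frac{e^{-B}}{11(B+5)}\le\mathrm{Err}^*\le\frac{e^{-B}}2.$$

**Proof:** Let $Y,Y'$ be independent copies of $\ln(\mathbb P/\mathbb Q)$ under the distribution proportional to $\sqrt{\mathbb P\mathbb Q}$. The likelihood ratio orders every pair optimally, so

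$$\mathrm{Err}^*=\tfrac12\sum_{x,x'}\min\{\mathbb P(x)\mathbb Q(x'),\mathbb P(x')\mathbb Q(x)\}=\tfrac12e^{-B}E\,e^{-|Y-Y'|/2}.$$

This gives the upper bound. Since $Ee^{\pm Y/2}\le e^{B/2}$, we have $|Y|\le B+4$ with probability at least $1-2e^{-2}$. Split this range into at most $B+5$ intervals of length at most 2. By Cauchy–Schwarz, $\Pr(|Y-Y'|\le2)\ge(1-2e^{-2})^2/(B+5)$. Finally, $(1-2e^{-2})^2/(2e)>1/11$. ∎

In the multinomial model $B=NK$, and we obtain the following.

**Corollary 1.** *There is a score, depending only on the table and $N$, such that every multinomial task with that table satisfies*

$$\mathrm{Err}(S)\le11(N+1)^2\big(5+\ln(1/\mathrm{Err}^*)\big)^2\,\mathrm{Err}^*,$$

*with $\mathrm{Err}(S)=0$ if $\mathrm{Err}^*=0$. In particular, $\mathrm{Err}(S)$ has the Bayes exponent $K$ as $N\to\infty$.*

The bound does not involve the vocabulary size, the class prior or the quality of the reference. Theorem 1 also covers the presence-or-absence features used in [1].

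**Corollary 2.** *Suppose that an example consists of $N$ Boolean features, independent given the class. Let $\rho_j=\sum_{v=0}^1\sqrt{P(x_j=v|y)P(x_j=v|\bar y)}>0$, so that $B=-2\sum_j\ln\rho_j$. A score computed from the table satisfies*

$$\mathrm{Err}(S)\le(N+1)^2(1+H)e^{-H},\qquad H=2\sum_j(1-\rho_j)\ge B\min_j\sqrt{\rho_j}.$$

**Proof:** Encode feature $j$ as the word $(j,x_j)$. Then $NK=-2N\ln(\frac1N\sum_j\rho_j)\ge H$. Apply Theorem 1, using that $(1+u)e^{-u}$ is decreasing. The last inequality follows from $1-\rho\ge\sqrt\rho\,\ln(1/\rho)$. ∎

Thus almost all of the Bayes exponent is retained when every feature is rare or weak, since every $\rho_j$ is then close to 1.

### 2.2 Algorithm Design

The construction gives the following procedure.

1) Compute $m$ and the RDE weights $w$ from unlabeled data. Form the segment $(P_t)$ and choose $J$.

2) For a trial value $\tau$, solve the scalar equation (4) and integrate (5).

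3) For an example $x$, compute the two one-dimensional maxima in (6).

4) Raise $\tau$ if $U_\tau(x)\ge L_\tau(x)$, and lower it otherwise. Bisection converges to $S_J(x)$.

Step 2 does not depend on $x$ or $N$, so it can be shared by all examples. The score $S_J(x)$ depends only on the relative word frequencies of $x$.

The guarantee is stable under errors in the table. In the multinomial model, suppose that the estimated segment contains, in the correct order and within $J$, two distributions that agree with $p$ and $q$ coordinatewise up to factors $e^{\pm\gamma}$. Probabilities of pairs of documents then change by a factor of at most $e^{2N\gamma}$, and $K$ changes by at most $2\gamma$. The exponent is therefore at least $K-4\gamma$.

## 3 Comparisons and Counterexamples

We now compare the score with simpler methods. For a sequence of scores, let $\mathcal E=\liminf_N-\frac1N\ln\mathrm{Err}$.

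We use the method of types [12]. If frequency vectors $\mu_N$ converge to $\mu$ and are supported within the support of $p$, then $N$ independent draws from $p$ have frequencies $\mu_N$ with probability $e^{-ND(\mu\|p)+o(N)}$. Consequently, if documents with frequencies tending to $\mu$ are ranked no higher than documents with frequencies tending to $\nu$, then

$$\mathcal E\le D(\mu\|p)+D(\nu\|q). \tag{12}$$

**Theorem 2.** *In the multinomial model:*

1) *If $\pi=1/2$, then RDE satisfies $\mathrm{Err}(f)\le e^{-NK/2}$. The infimum of $\mathcal E/K$ over balanced tasks is exactly $1/2$.*

2) *For every $\delta>0$, there are two three-word tasks with the same table such that every fixed linear score has $\mathcal E\le\delta K$ on one of them.*

3) *If $p,q$ are positive and $w$ takes at least four values, then $\mathcal E<K$ both for RDE and for the maximum likelihood score $\arg\max_t\prod_iP_t(x_i)$.*

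**Proof:** 1) Put $v=(p-q)/(p+q)$, a positive multiple of $w$. Then $p=m(1+v)$, $q=m(1-v)$, and $\rho:=e^{-K/2}=E_m\sqrt{1-v^2}$. If $\rho=0$, RDE makes no errors. Otherwise, Markov's inequality and the arithmetic–geometric mean inequality give, for $\lambda>0$,

$$\mathrm{Err}(f)\le(E_mh)^{2N},\qquad h=\tfrac{1+v}2e^{-\lambda v}+\tfrac{1-v}2e^{\lambda v}.$$

Take $e^\lambda=2u$ with $u=\rho^{-1/2}$, and put $c=\ln2$. Using $u^{\pm v}\le\frac{1\pm v}2u+\frac{1\mp v}2u^{-1}$, we get

$$h\le\frac u2(1-v^2)\cosh cv+\frac1{2u}\big[(1+v^2)\cosh cv-2v\sinh cv\big].$$

For the first term, $\cosh cv\le e^{v^2/2}\le(1-v^2)^{-1/2}$. In the bracket, the coefficient of $v^{2k}$ for $k\ge2$ is

$$\frac{c^{2k}}{(2k)!}+\frac{c^{2k-2}}{(2k-2)!}\Big(1-\frac{2c}{2k-1}\Big)>0.$$

The bracket is thus convex in $v^2$. It equals 1 at $v^2=0$ and at $v^2=1$, so it is at most 1. Hence $E_mh\le u\rho/2+1/(2u)=\sqrt\rho$, which proves the bound.

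For sharpness, fix $0<\theta<1$ and take four words with

$$v=(1,\theta,-\theta,-1),\qquad m=\tfrac12(1-\eta,\eta,\eta,1-\eta).$$

As $\eta\to0$, we have $K=2\ln(1/\eta)+O(1)$. A document in which the third word has frequency at least $1/(1+\theta)$, and the first word fills the rest, has a nonpositive score. Its mirror image has a nonnegative score. By (12), $\mathcal E\le\frac2{1+\theta}\ln(1/\eta)+O(1)$. Let $\eta\to0$ and then $\theta\to1$.

2) For small $\eta$, let

$$q=\big(\tfrac{1-\eta^4}2,\tfrac{1-\eta^4}2,\eta^4\big),\qquad p''=(1-\eta,0,\eta),\qquad p'=(1-\eta^3)q+\eta^3p''.$$

Both $(p',q)$ and $(p'',q)$ are consistent with the table $P(r)=1/2$, $P(\cdot|r)=p'$, $P(\cdot|\bar r)=q$. Since $K\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, their Bayes exponents are $\Omega(\eta^4)$ and $\Omega(1)$. After subtracting a constant, write the weights as $(\alpha,0,\beta)$. We may assume that they are not all zero.

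Suppose $|\beta|\le|\alpha|/\eta$. The mean weights under $p'$ and $q$ differ by at most $2\eta^3|\alpha|$. Moving mass $3\eta^3$ between the first two coordinates of $p'$ gives a distribution ranked below $q$. By (12), the first task has $\mathcal E=O(\eta^6)$.

Suppose $|\beta|>|\alpha|/\eta$. Mix a fraction $3\eta$ of the third word into $q$ if $\beta>0$, or into $p''$ if $\beta<0$. The mean weight on the negative side then exceeds that on the positive side by at least $2\eta|\beta|-|\alpha|>0$. By (12), the second task has $\mathcal E=O(\eta\ln(1/\eta))$. In both cases $\mathcal E/K\to0$ uniformly in the weights.

3) Put $\mu=\mu_{ab}$ and $\ell=\ln(p/q)$. For RDE, choose $t\in(b,a)$ with $P_t=m$, so that $w$ is a positive multiple of $z_t$. For maximum likelihood, choose $t$ with $E_\mu z_t=0$. Such a $t$ lies in $(b,a)$ by (3), and it maximizes the strictly concave function $E_\mu\ln P_t$. In both cases,

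$$\ell=\ln\frac{1+(a-t)z_t}{1+(b-t)z_t}.$$

The derivative of this expression with respect to $z_t$ takes each value at most twice. By Rolle's theorem, it agrees with an affine function at no more than three points. So $1,z_t,\ell$ are linearly independent, and there is a vector $d$ with $\sum_jd_j=0$ and $d\cdot\ell>0>d\cdot z_t$.

For small $\eta>0$, the score ranks $\mu+\eta d$ strictly below $\mu-\eta d$. However,

$$D(\mu+\eta d\|p)+D(\mu-\eta d\|q)=K-\eta\,d\cdot\ell+O(\eta^2)<K.$$

Now apply (12). ∎

By (1), the statements about RDE apply equally to the semi-perfect RDE. So a score that uses no labels can have an arbitrarily larger exponent than the RDE trained on all labels.

We finish by showing that two natural strengthenings of Corollary 1 are false. For $0<s<1$ and $\mu\propto p^{1-s}q^s$, the likelihood ratio has thresholds whose miss and false-alarm exponents are $D(\mu\|p)$ and $D(\mu\|q)$ [12]. Call a sequence of scores *ROC-efficient* if, for every $s$, it has thresholds achieving at least these two exponents.

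**Theorem 3.**

1) *There are two multinomial tasks with the same table such that no sequence of scores is ROC-efficient for both.*

2) *There is $c>0$ such that, for all large even $N$, there are two balanced Boolean tasks with the same table for which every score has $\mathrm{Err}\ge e^{cN}\mathrm{Err}^*$ on at least one of them.*

**Proof:** 1) Let $Q_u=(1-u,1,1+u)/3$. The pairs $(Q_{1/2},Q_{-1/4})$ and $(Q_{1/4},Q_{-1/2})$ are consistent with a table having $P(\cdot|r)=Q_{1/4}$ and $P(\cdot|\bar r)=Q_{-1/4}$. For the first pair, the curve $\mu\propto p^{1-s}q^s$ contains a point with $\mu_1=\mu_3$. By mirror symmetry, the curve of the second pair contains the same point.

For $d=(-1,2,-1)$, the quantity $d\cdot\ln(p/q)$ equals $\ln(5/4)$ in the first task and $-\ln(5/4)$ in the second. In the first task, small $\eta>0$ therefore gives

$$D(\mu+\eta d\|p)<D(\mu\|p),\qquad D(\mu-\eta d\|q)<D(\mu\|q).$$

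By the method of types, an efficient threshold must accept all but a vanishing fraction of the documents with frequencies $\mu+\eta d$, after rounding. It must likewise reject almost all those with frequencies $\mu-\eta d$. The second task requires a threshold that does the opposite. One score cannot have both thresholds.

2) Let $P(x_j=1|y)=P(x_j=0|\bar y)$ equal $(1+\gamma)/2$ on the first half of the features and $(1+\gamma/2)/2$ on the second half. In one task, take $\gamma=1/4$ and $r=y$. In the other, take $\gamma=1/2$ and let $r$ be $y$ flipped independently with probability $1/4$. The tables agree.

The vectors $\theta_\gamma=(\operatorname{artanh}\gamma,\operatorname{artanh}(\gamma/2))$ of the two tasks are not parallel. Choose $u\in\mathbb R^2$ with $\theta_{1/4}\cdot u>0>\theta_{1/2}\cdot u$. Let $T_u$ be the set of examples whose two halves have fractions $(1+u_1)/2$ and $(1+u_2)/2$ of ones, after rounding. By the method of types,

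$$P(T_u|y)\,P(T_{-u}|\bar y)=\exp\big(-B+N[\theta_\gamma\cdot u+O(|u|^2)]+o(N)\big).$$

Draw one example uniformly from each of $T_u$ and $T_{-u}$. Counting ties as one half, any score gives one of the two orders probability at least $1/2$. If that order puts $T_u$ lower, the first task has error at least half the displayed product. Otherwise the same holds for the second task, with $u$ replaced by $-u$. Scale $u$ so that the linear term dominates, and use $\mathrm{Err}^*\le e^{-B}$. ∎

Part 2 shows that some loss in Corollary 2 is necessary. It also shows that Theorem 1 is not a general fact about smooth one-parameter families.

## 4 Conclusions

In the multinomial model, the co-occurrence table behind RDE supports ranking at the Bayes exponent, without knowledge of the class prior or the quality of the reference. In general this requires a nonlinear score, and it cannot be extended from AUC to the whole ROC curve. Our results are theoretical and assume independent features within each class. Three questions remain.

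1) Can the factor $(N+1)^2$ in Theorem 1 be replaced by a constant? This would make the bound informative for short documents and for many weak Boolean features.

2) What is the largest fraction of the Bayes exponent that can always be guaranteed for Boolean features of unrestricted strength?

3) With several classes and several references, the segment becomes a polytope. Is there a vector-valued score with an analogous guarantee?

## References

[1] Y. Li. Reference distance estimator. arXiv preprint, August 2013.

[2] G. Blanchard, M. Flaska, G. Handy, S. Pozzi and C. Scott. Classification with asymmetric label noise: consistency and maximal denoising. arXiv:1303.1208.

[3] A. K. Menon, B. van Rooyen, C. S. Ong and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[4] A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848.

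[5] P. O. Perry and K. Benoit. Scaling text with the class affinity model. arXiv:1710.08963.

[6] S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27, 1956.

[7] A. D. M. Kester and W. C. M. Kallenberg. Large deviations of estimators. *Annals of Statistics* 14, 1986.

[8] F. Liese and K. J. Miescke. Exponential rates for the error probabilities in selection procedures. *Kybernetika* 35, 1999.

[9] M. Feder and N. Merhav. Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory* 48, 2002.

[10] P. Legros and A. F. Newman. Beauty is a beast, frog is a prince: assortative matching with nontransferabilities. *Econometrica* 75, 2007.

[11] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1963.

[12] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition, Chapter 11. Wiley, 2006.
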